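# A second-order Sanov theorem and exact rates in the functional law of the iterated logarithm for local empirical processes indexed by sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Poisson and empirical measures indexed by a Vapnik–Chervonenkis class, at any resolution that is large compared with a regular bound on the combinatorial discrepancy of the class. For nonnegative convex Lipschitz functionals, we identify the correction to Sanov's variational formula: it is a Gaussian small ball term, computed under the tilted measure. We apply this to local empirical processes indexed by dilation-stable classes whose small ball function has the order allowed by their discrepancy, such as orthants. Under the bandwidth condition of the functional law of the iterated logarithm itself, we find the exact rate of approach to each interior limit function whose density is bounded below. For narrow windows we also find exact, non-Gaussian rates at certain boundary points.

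## 1. Introduction and outline of results

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]^d$, and let $\lambda$ be Lebesgue measure. Let $\mathbb C$ be a class of Borel subsets of a cube $\mathcal X$ of volume one. Fix $\mathbf x_0$ such that $\mathbf x_0+\alpha\mathcal X\subseteq[0,1]^d$ for small $\alpha>0$. The *local empirical process* at $\mathbf x_0$ is

$$\Theta_n(C)=k(n)^{-1/2}\Big\{\sum_{i\le n}\mathbf 1\big(U_i\in\mathbf x_0+(k(n)/n)^{1/d}C\big)-k(n)\lambda(C)\Big\},\qquad C\in\mathbb C .$$

It takes values in the space $B(\mathbb C)$ of bounded functions on $\mathbb C$, with supremum norm $\|\cdot\|$. Put $L_n=\log\log n$. The usual bandwidth conditions are:

**(K.1)** $0<k(n)\le n$, $k(n)\uparrow\infty$ and $k(n)/n\downarrow0$.

**(K.2)** $k(n)/L_n\to\infty$.

Let $\mathbb S(\mathbb C)$ consist of the functions $f(C)=\int_C\dot f\,d\lambda$ with $|\dot f|_2\le1$. We always take for $\dot f$ the density of least $L^2$ norm. Two results motivate this work.

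**THEOREM A** [Deheuvels and Mason (1994)]. *Assume (K.1) and (K.2), and let $\mathbb C$ be a Donsker class satisfying conditions (C.1)–(C.5) of that paper. Then $(2L_n)^{-1/2}\Theta_n$ is almost surely relatively compact, with limit set $\mathbb S(\mathbb C)$.*

**THEOREM B** [Deheuvels (2000)]. *Let $d=1$ and $\mathbb C=\{[0,s]:0\le s\le1\}$. Assume (K.1) and $k(n)/L_n^3\to\infty$. If $|\dot f|_2<1$, then almost surely*

$$\liminf_{n\to\infty}L_n\big\|(2L_n)^{-1/2}\Theta_n-f\big\|=\tfrac\pi4\big(1-|\dot f|_2^2\big)^{-1/2}.$$

Theorem B transfers the Brownian laws of Csáki (1980) and de Acosta (1983) by strong approximation. Varron (2012) treated boundary points in the same way. For intervals, direct estimates are also available [Mogulskii (1974), Deheuvels and Lifshits (2003), Shmileva (2003)], and Berthet (2010) used them to find non-Gaussian rates for very small increments. These direct methods depend on the order of the real line.

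To obtain rates in the setting of Theorem A, one needs the probability that $k$ random points fall in a very small ball of $B(\mathbb C)$ with a distant centre, when this probability may be as small as $e^{-o(k)}$. Sanov's theorem does not see the radius of such a ball, and Gaussian approximation can misjudge its centre. Our first aim is a formula that accounts for both, and that applies to convex functionals in general.

For this part, $\mathcal X$ is any measurable space and $\mathbb C$ is countable. Finite signed measures are viewed as elements of $B(\mathbb C)$. We make one assumption.

**(D)** There are $0<\beta\le1/2$ and a nondecreasing function $\Delta\ge1$ on $[1,\infty)$, with $s^{\beta-1/2}\Delta(s)$ nonincreasing, such that any points $\zeta_1,\dots,\zeta_N$ admit signs $\eta_i=\pm1$ with $\|\sum\eta_i\delta_{\zeta_i}\|\le\Delta(N)$.

Every Vapnik–Chervonenkis class satisfies (D) [Matoušek (1995)]. We set $\rho(s)=\Delta(s)/\sqrt s$.

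A *linear form* will mean a finite sum $a(x)=\sum a_Cx(C)$, with norm $\sum|a_C|$. Let $\mathbb G(\Lambda)$ be the class of finite functions on $B(\mathbb C)$ that are countable suprema of affine functions whose linear parts are forms of norm at most $\Lambda$. These functions are convex and $\Lambda$-Lipschitz. An example is $\Lambda(\|x-z\|-\varepsilon)_+$.

For a finite measure $\nu$, let $\Pi_\nu$ be the Poisson process with intensity $\nu$. Let $W_\nu$ be the centred Gaussian process with covariance $\nu(C\cap C')$. With $h(x)=x\log x-x+1$, define

$$I(\nu\,|\,m)=\int h\Big(\frac{d\nu}{dm}\Big)dm,\qquad \Psi_\nu(G)=\sup_a\Big\{-\log E\,e^{-a(W_\nu)-G(W_\nu)}\Big\},$$

where $a$ runs over the linear forms. Finally, set

$$J_m(G)=\inf_{\nu\ll m}\big\{I(\nu\,|\,m)+\Psi_\nu\big(G(\nu+\cdot)\big)\big\}.\tag{1.1}$$

**THEOREM 1.1.** *Under (D) there are constants $K,c>0$, depending only on $\beta$, with the following property. Let $L\ge1$, $k\ge KL$ and $m(\mathcal X)\le k$. Let $G\ge0$ belong to $\mathbb G(\Lambda)$, where $\Lambda=L/(\sqrt k\,\rho(L))$. Then*

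$$\Big|\min\big\{k,-\log E\,e^{-G(\Pi_m)}\big\}-\min\{k,J_m(G)\}\Big|\le KL\,(L/k)^c.\tag{1.2}$$

If $W_\nu$ is replaced by $0$, then (1.1) becomes Sanov's formula $\inf\{I(\nu|m)+G(\nu)\}$; see Csiszár (1984) for convex sets. The Gaussian term adds between $0$ and $KL$ to this value, and (1.2) determines the addition up to $o(L)$ whenever $L=o(k)$.

The function $G$ varies by at most $L$ over a distance $\sqrt k\,\rho(L)$. The condition $L=o(k)$ says exactly that this distance is large compared with $\Delta(k)$, so no logarithmic factor is lost. Samples of fixed size are covered in Section 3.2.

The entropy $I$ cannot be replaced by its quadratic approximation. For intervals, with $m=k\lambda$ and $L\ll k\ll L^3$, the convex set $\{x:x([0,L/k])\le-L\}$ has probability $e^{-(2+o(1))L}$ under $m+W_m$. Yet $\Pi_m$ always stays at distance at least $L\gg\sqrt k\,\rho(L)$ from it.

Our second aim is to find the rates in Theorem A. Return to the cube, and let

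$$\phi(\varepsilon)=-\log P(\|W_\lambda\|\le\varepsilon),\qquad r=\phi^{-1}.$$

We use three further conditions.

**(H.1)** The indicator of each member of $\mathbb C$ is a pointwise limit of indicators from a fixed countable subclass.

**(H.2)** For $1/2\le\alpha\le1$ and $C\in\mathbb C$, we have $\alpha C\in\mathbb C$ and $\lambda(\alpha C\triangle C)\le K_0(1-\alpha)$.

**(R)** $r(L)\ge c_0\rho(L)$ for all $L\ge1$ and some $c_0>0$.

For large $L$, the reverse of (R), with another constant, follows from (D). Section 3.5 verifies these conditions for orthants and for balls through a point.

**THEOREM 1.2.** *Assume (K.1), (K.2), (H.1), (H.2), (D) and (R).*

*(i) Let $|\dot f|_2<1$, and suppose that*

$$\int\Big(\dot f+\sqrt{k(n)/(2L_n)}\Big)_-d\lambda=o\big(r(L_n)/\sqrt{L_n}\big).\tag{1.3}$$

*Then almost surely*

$$\liminf_{n\to\infty}\frac{\|\Theta_n-\sqrt{2L_n}\,f\|}{r\big((1-|\dot f|_2^2)L_n\big)}=1.\tag{1.4}$$

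*(ii) Let $C_0\in\mathbb C$ have measure $v>0$. Put $f(C)=\lambda(C\cap C_0)/\sqrt v$ and $\ell_n=\frac{L_n}3\sqrt{2L_n/(vk(n))}$. If $\sqrt{L_n}\,r(\ell_n)=o(\ell_n)$, then almost surely*

$$\liminf_{n\to\infty}\frac{\|\Theta_n-\sqrt{2L_n}\,f\|}{r(\ell_n)}=1,\qquad \liminf_{n\to\infty}\frac{\sqrt{k(n)}}{L_n}\,\big\|\Theta_n+\sqrt{2L_n}\,f\big\|=\frac13.\tag{1.5}$$

Condition (1.3) holds whenever $\dot f$ is bounded below. In particular, $f=0$ gives Chung's law under (K.1) and (K.2) alone. The condition holds for every $f$ if $k(n)\ge cL_n^2/r(L_n)^2$, which includes Theorem B. In (1.5) the functions $f$ and $-f$ are approached at rates of different orders, which symmetry forbids for a centred Gaussian process.

Theorem 1.1 is proved in Section 2, and Theorem 1.2 in Section 3. We borrow the following ideas:

- the link between small balls and metric entropy [Kuelbs and Li (1993)];
- partial colouring [Beck (1981), Spencer (1985)] and binary rounding [Lovász, Spencer and Vesztergombi (1986)];
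- Pisier's (1989) method for bounding the Gaussian projection;
- Lindeberg's method with a smoothed maximum [Chatterjee (2005)];
- discrete displacement convexity [Ollivier and Villani (2012), Klartag and Lehec (2019)].

Among recent work, Wengiel (2026) bounds Gaussian small ball probabilities by hereditary discrepancy, and Akbas and Sra (2026) give lower bounds on the number of good colourings.

## 2. The second-order Sanov theorem

### 2.1. Preliminary results and notation

In this section $K$ and $c$ are positive constants that depend only on $\beta$ and may change from line to line. Until the last proof, $\mathbb C$ is finite, so that $\mathcal X$ may be taken finite too. Put $\Delta(s)=\Delta(1)$ for $0<s<1$. Then

$$u^{-1/2}\rho(s)\le\rho(us)\le u^{-\beta}\rho(s),\qquad u\ge1,\ s>0.\tag{2.1}$$

Multiplying $L$ by $u$ therefore multiplies $L/\rho(L)$ by at least $u$. Hence constant factors in $\Lambda$ or $k$ affect only the constants in our bounds. We use this without comment.

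Given points $\zeta_1,\dots,\zeta_N$, we identify $x\in\mathbb R^N$ with $\sum x_i\delta_{\zeta_i}$. This makes $\|\cdot\|$ a seminorm on $\mathbb R^N$, with unit ball $\mathbb B$. Its polar $T$ is the symmetric convex hull of the vectors $(\mathbf 1_C(\zeta_i))_i$. We write $|\cdot|$ for the Euclidean norm, and $B_1,B_2$ for the unit balls of $\ell^1,\ell^2$. Otherwise, "ball" refers to $\|\cdot\|$. Statements about $N$ points apply to fewer points, since we may add points lying in no member of $\mathbb C$.

A vector $\xi$ is *$\sigma$-subgaussian* if its coordinates are independent and $Ee^{u\xi_i}\le e^{\sigma^2u^2/2}$ for all real $u$. The letter $g$ denotes a standard Gaussian vector, and $\eta$ a vector of independent uniform signs. Relative entropy is denoted by $H$. We use the inequalities of Anderson and Prékopa, and the Gibbs principle

$$-\log E_Pe^{-F}=\min_Q\{H(Q|P)+E_QF\}.$$

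**FACT 1** [Rudelson and Vershynin (2006), Theorem 1.3]. *For a class $F$ of real functions, let $v(F,u)$ be the largest size of a set on which $F$ realizes all sign patterns, with gap $u$, around a fixed level function. Suppose that $v(F,4u)\le v(F,u)/2$ for all $u>0$. Then, for any finitely supported probability $P$, a $u$-separated subset of $F$ in $L^2(P)$ has at most $\exp(Kv(F,cu))$ elements.*

**FACT 2** [Artstein, Milman and Szarek (2004)]. *If a symmetric convex body $T$ is covered by $M$ translates of $uB_2$, then $B_2$ is covered by $M^K$ translates of $KuT^\circ$.*

**LEMMA 2.1.** *(i) For $s>0$, the set $T$ is covered by $e^{Ks}$ Euclidean balls of radius $K\sqrt N\Delta(s)/s$, and $B_2$ is covered by $e^{Ks}$ balls of that radius.*

*(ii) Let $\xi$ be $\sigma$-subgaussian and $U\ge1$. With probability at least $1-e^{-U}$,*

$$|\langle a,\xi\rangle|\le K\sigma\big(\sqrt N\rho(U)+\sqrt U|a|\big)\quad\text{for all }a\in T.\tag{2.2}$$

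*On this event, $\xi\in K\sigma(\sqrt N\rho(U)\mathbb B+\sqrt UB_2)$, and $\xi$ lies in one of $e^{KU}$ fixed balls of radius $K\sigma\sqrt N\rho(U)$. Also $E\|\xi\|^2\le K\sigma^2N\Delta(1)^2$.*

PROOF. (i) For $s<1$, one ball suffices. Otherwise let $v_0(u)=\#\{j\ge1:2\Delta(j)/j\ge u\}$. If $T$ shatters $j$ coordinates with gap $u$, then every sign vector on them has norm at least $ju/2$. So (D) gives $v(T,u)\le v_0(u)$.

Let $F$ be the product of $T$ and $\prod_{j\ge1}[-\Delta(j)/j,\Delta(j)/j]$, on disjoint domains. Then $v_0\le v(F,\cdot)\le2v_0$. Since $\Delta$ is nondecreasing, $v_0(4u)\le v_0(u)/4$, and Fact 1 applies to $F$. As $v_0(4\Delta(s)/s)\le s$, this gives the first covering. Fact 2, in the span of $T$, gives the second.

(ii) Use the nets of (i) with $s=2^jU$, $j\ge0$. By a union bound, outside an event of probability $e^{-U}$, every link at level $j$ contributes at most $K\sigma\sqrt N\rho(2^jU)$, and every point $a'$ of the first net satisfies $|\langle a',\xi\rangle|\le K\sigma\sqrt U|a'|$. Summing with (2.1) yields (2.2).

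The inclusion is the dual form of (2.2), and the covering follows from (i). The moment bound follows by integrating in $U$, since $|a|\le\sqrt N$ on $T$. □

The next lemma rounds a vector with a small error and a small loss of entropy.

**LEMMA 2.2.** *Let $s>0$.*

*(i) $P\big(\|\eta\|\le K\sqrt{N+s}\,\rho(s)\big)\ge e^{-Ks}$.*

*(ii) Let $x\in[0,1]^N$ and $V(x)=\sum\min(x_i,1-x_i)$. Let $P_x$ be the product law on $\{0,1\}^N$ with mean $x$. There is a law $Q_x$ with mean $x$ such that*

$$H(Q_x|P_x)\le Ks,\qquad \int\|y-x\|\,dQ_x(y)\le K\sqrt{V(x)+s}\,\rho(s).$$

*(iii) If $s\le N$, then $B_1$ is covered by $\exp(Ks\log(eN/s))$ balls of radius $K\Delta(s)/s$.*

PROOF. (i) For $s\le1$, use Chebyshev's inequality. For $N\le K_1s$, with $K_1\ge14$ a large constant, use the single sign vector given by (D).

In the remaining case we use induction on $N$. Let $\eta'$ be an independent copy of $\eta$. By Lemma 2.1(ii) and the Cauchy–Schwarz inequality, $\|\eta-\eta'\|\le K\sqrt N\rho(s)$ with probability at least $e^{-Ks}$. The two vectors agree in more than $3N/4$ places with probability at most $e^{-N/8}$. We may therefore exclude that event, losing at most a factor 2.

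Given $\eta-\eta'$, the vector $(\eta+\eta')/2$ is uniform on the coordinates of agreement. Apply the induction hypothesis to it with parameter $0.9s$. Since

$$\sqrt{3N/4+0.9s}\,\rho(0.9s)\le0.92\sqrt{N+s}\,\rho(s),$$

the induction closes for large enough constants.

(ii) Suppose first that $x$ has $J$ binary digits. For $j=J,\dots,1$, let $S_j$ be the set of coordinates that are currently odd multiples of $2^{-j}$, and add $2^{-j}\eta$ on $S_j$. With uniform signs, the result has law $P_x$. Instead, condition the signs at stage $j$ on the symmetric event in (i), with parameter $s2^{-j/2}$.

The procedure is still a martingale, and its total entropy cost is at most $Ks$. Concavity of $V$ gives $E|S_j|\le2^jV(x)$. The mean error is thus at most

$$K\sum_j2^{-j}\sqrt{2^jV(x)+s}\;2^{j/4}\rho(s)\le K\sqrt{V(x)+s}\,\rho(s).$$

A limit gives the general case.

(iii) For $s<1$, one ball suffices. Otherwise take $u\in B_1$, and apply (ii) to the fractional parts of $su_+$ and $su_-$. By Markov's inequality, $su$ is within $K\Delta(s)$ of an integer vector in $KsB_1$. There are at most $\exp(Ks\log(eN/s))$ such vectors. □

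### 2.2. The Gaussian term

Here and in Section 2.3 we fix $L\ge1$ and put

$$\Lambda=\frac L{\sqrt N\rho(L)},\qquad\kappa=\frac LN,\qquad t=\kappa^{\beta/50}.$$

The function $G$ is convex and $\Lambda$-Lipschitz. From Lemma 2.5 on, $\kappa$ is smaller than a suitable constant, and $\tau$ stands for $KL\kappa^c$, with varying $K$ and $c$.

For a random vector $\xi$ and $w\in\mathbb R^N$, define

$$\mathcal E(G;\xi,w)=-\log\sup_{z\in B(\mathbb C)}E\exp\{\langle w,\xi\rangle-G(\xi-z)\}.$$

This equals $-\infty$ when $G$ is unbounded below, and comparisons of such values are then understood as trivial.

Let $W_\Sigma$ be centred Gaussian with covariance $\Sigma$. We write $\mathcal E_\Sigma(G)=\mathcal E(G;W_\Sigma,0)$, define $\Psi_\Sigma$ as in Section 1, and put

$$\chi(\Sigma)=-\log Ee^{-\Lambda\|W_\Sigma\|}.$$

A measure is treated as a diagonal covariance. The function $\chi$ is subadditive. Conditioning on the second of two independent summands gives

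$$\mathcal E_\Sigma(G)\le\mathcal E_{\Sigma+\Sigma'}(G)\le\mathcal E_\Sigma(G)+\chi(\Sigma').\tag{2.3}$$

**LEMMA 2.3.** *We have $\Psi_\Sigma(G)=\sup_a\mathcal E_\Sigma(G+a)$, where $a$ runs over forms of norm at most $\Lambda$. Moreover, $G(0)\le\Psi_\Sigma(G)$, and $\mathcal E(G;W_\Sigma,w)\le\Psi_\Sigma(G)$ for all $w$.*

PROOF. By uniform approximation we may take $G$ smooth. The supremum defining $\Psi_\Sigma(G)$ is attained at some $a$. Let $Q$ have density proportional to $e^{-G-a}$ with respect to the law $P$ of $W_\Sigma$. Optimality means that $E_QW_\Sigma(C)=0$ for all $C$.

Gaussian integration by parts then shows that the form $a+E_Q\nabla G$ vanishes almost surely on $W_\Sigma$, and that $E_QW_\Sigma=0$ in $\mathbb R^N$. We may thus take $a=-E_Q\nabla G$, which has norm at most $\Lambda$.

The function $z\mapsto Ee^{-(G+a)(W_\Sigma-z)}$ is log-concave and has a critical point at $0$. Hence $\mathcal E_\Sigma(G+a)=\Psi_\Sigma(G)$.

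Finally, $\Psi_\Sigma(G)=H(Q|P)+E_QG$. The two inequalities follow from Jensen's inequality and the Gibbs principle. Since adding a form to $G$ does not change $\Psi_\Sigma$, the proof is complete. □

Thus (2.3) also holds for $\Psi$, with $2\Lambda$ in the definition of $\chi$.

For $U\ge1$, let $y(g)$ be the Euclidean projection of $g$ on $K\sqrt N\rho(U)\mathbb B$. The distance from $g$ to this set is 1-Lipschitz, so Lemma 2.1(ii) gives

$$g=y(g)+v(g),\qquad\|y\|\le K\sqrt N\rho(U),\qquad E|v|^2\le KU.\tag{2.4}$$

**LEMMA 2.4.** *(i) Suppose that $W_\Sigma=y+v$, where $\Lambda E\|y\|\le\delta L$, $E|v|^2\le\delta L$ and $\delta\le1/16$. Then $\chi(\Sigma)\le KL\delta^{1/8}$.*

*(ii) If $\nu(\mathcal X)\le\delta N$ with $\delta\le1$, then $\chi(\nu)\le KL\delta^c$. Consequently, changing a measure by $\delta N$ in total variation changes $\mathcal E_\nu(G)$ and $\Psi_\nu(G)$ by at most $KL\delta^c$.*

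PROOF. (i) With probability at least $1-2\sqrt\delta$, we have $\Lambda\|y\|\le\sqrt\delta L$ and $|v|\le\delta^{1/4}\sqrt L$. Apply Lemma 2.1(i) with $s=\delta^{1/8}L$. On this event, $W_\Sigma$ lies in one of $e^{Ks}$ balls of radius $Ks/\Lambda$. By Anderson's inequality, the centred ball is at least as likely as each of these.

(ii) By continuity, we may assume that $\nu$ gives equal masses to finitely many points. Rescaling reduces the claim to $\Sigma=\delta I$. For small $\delta$, use (i) and (2.4) with $U=L$. For other $\delta$, use Lemma 2.1(ii) and Anderson's inequality. For the last assertion, compare both measures with their minimum, using (2.3). □

We now show that discarding a random half of the points, and doubling the variance of the others, hardly changes the Gaussian problem. It will be essential that this holds for all $G$ at once.

**LEMMA 2.5.** *Let $D=\operatorname{diag}(1+\eta_i)$. With probability at least $1-\exp(-L\kappa^{-c})$, we have $|\mathcal E_D(G)-\mathcal E_I(G)|\le\tau$ for every $G$.*

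PROOF. *Step 1: a linear approximation.* Use (2.4) with $U=Lt^{-2/\beta}$, so that $\rho(U)\le t^2\rho(L)$. The map $v$ is the gradient of half the squared distance to a convex set. Hence $A=E\nabla v$ is symmetric and $0\le A\le I$. The first Wiener chaos of $v$ is $Ag$, so $\operatorname{tr}A^2\le KU$.

Fix an integer $q\ge2+1/\beta$. Choose numbers $c_1,\dots,c_q$ such that $\sum_lc_l(l/q)^j=\mathbf 1(j=1)$ for $0\le j<q$. Let $P_u$ be the Ornstein–Uhlenbeck operator, which multiplies the $j$th chaos by $u^j$. Put

$$y'=t^{-1}\sum_lc_lP_{tl/q}\,y.$$

Since $P_u$ is an averaging operator, $\Lambda\|y'\|\le KtL$. The first chaos of $y$ is $(I-A)g$, and its other chaoses are those of $-v$. Therefore

$$E|y'-(I-A)g|^2\le Kt^{2q-2}U\le Kt^2L.$$

Lemma 2.4(i) now gives $\chi(2t^{-1}(I-A)^2)\le\tau$.

*Step 2: comparison of covariances.* Let $A_i$ be the columns of $A$. Put $\theta=t^{2+2/\beta}$ and $S=\{i:|A_i|^2>\theta\}$. Then $|S|\le KU/\theta\le tN$. Set

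$$B=\sum_{i\notin S}\eta_iA_iA_i^{\mathsf T}.$$

We have $E\operatorname{tr}B^2\le K\theta U$. The Hilbert–Schmidt norm of $B$ is a convex function of $\eta$. It is $\sqrt\theta$-Lipschitz, because $\sum_j\langle A_i,A_j\rangle^2\le\theta$ for $i\notin S$. By Talagrand's concentration inequality for convex functions of signs, $\operatorname{tr}B^2\le K\theta U=Kt^2L$ with probability at least $1-e^{-U}$.

Write $x=Ax+(I-A)x$ in the quadratic form $\sum_{i\notin S}\eta_ix_i^2$. The Cauchy–Schwarz inequality gives

$$\pm(D-I)\le\Sigma:=\operatorname{diag}(\mathbf 1_S)+2tI+t^{-1}B^2+2t^{-1}(I-A)^2.$$

Lemma 2.4(ii) applies to the first two terms, Lemma 2.4(i) to the third, and Step 1 to the fourth. Hence $\chi(\Sigma)\le\tau$, and (2.3) finishes the proof. □

### 2.3. Bernoulli weights on fixed points

We first compare two kinds of weights up to a translation, and then remove the translation. Put $R=t\sqrt{LN}$. Lemma 2.2(iii), with $s=\sqrt tL$, shows that

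$$RB_1\text{ is covered by }e^\tau\text{ balls of radius }\tau/\Lambda.\tag{2.5}$$

**LEMMA 2.6.** *Let $\xi,\xi'$ be $(K/t)$-subgaussian, with unit variances. Let $|w|^2\le KL/t$ and $|w|_\infty\le t^5$. Then $|\mathcal E(G;\xi,w)-\mathcal E(G;\xi',w)|\le\tau$.*

PROOF. We may assume that $\inf G=0$. Write $\Xi=e^{-\mathcal E(G;\xi,w)}$, and define $\Xi'$ likewise. Lemma 2.1(ii) with $U=L$, together with Chebyshev's inequality for $\langle w,\xi'\rangle$, gives $\Xi'\ge e^{-KL/t}$.

Now put $U=L/t^4$. Since $Ee^{2\langle w,\xi\rangle}\le e^{KL/t^3}$, an event of probability $e^{-U}$ contributes at most $e^{-U/3}$ to $Ee^{\langle w,\xi\rangle}$. The same holds for $\xi'$.

Fix $z$, let $b=U/R=t^{-5}\sqrt\kappa$, and set

$$G^\flat(x)=\inf_{u\in\mathbb R^N}\{G(x-u-z)+b|u|_1\}.$$

Then $0\le G^\flat(x)\le G(x-z)$. Moreover, $G^\flat$ is a supremum of affine functions, including $0$, whose slopes lie in $T'=\{a\in\Lambda T:|a|_\infty\le b\}$.

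Take a net $\mathcal N\subseteq T'$ containing $0$, given by Lemma 2.1(i) with $s=Lt^{-2/\beta}\ge U$. Move each slope to its nearest point of $\mathcal N$. This produces a function $\max_{a\in\mathcal N}(\langle a,x\rangle-c_a)$. By (2.2), it is within $KtL$ of $G^\flat$ at $\xi$, except with probability $e^{-U}$, and similarly at $\xi'$.

With $\omega=t^{-1-2/\beta}$, replace this maximum by

$$F(x)=\omega^{-1}\log\sum_{a\in\mathcal N}e^{\omega(\langle a,x\rangle-c_a)}\ge0.$$

The additional error is at most $Ks/\omega=KtL$.

Let $\Phi(x)=e^{\langle w,x\rangle-F(x)}$ and $b_i=|w_i|+\omega b$. Differentiation gives $|\partial_i\log\Phi|\le b_i$ and $|\partial_i^3\Phi|\le Kb_i^3\Phi$. Also $b_i/t\le1$. By Taylor's formula, replacing $\xi_i$ by $\xi_i'$ changes $E\Phi$ by a factor of at most $1+Kb_i^3/t^3$. These errors add up to at most

$$Kt^{-3}\big(t^5|w|^2+N\omega^3b^3\big)\le KtL.$$

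Finally,

$$e^{-G^\flat(x)}\le e^{-U}+\sup_{|u|_1\le R}e^{-G(x-u-z)}.$$

Using (2.5) and taking the supremum over $z$, we obtain $\Xi\le e^\tau\Xi'+e^{-U/4}$. The last term is at most $t\,\Xi'$. Exchanging $\xi$ and $\xi'$ completes the proof. □

Fix $p\in[t^2,1/2]$, and let $P$ be the law of $N$ independent Bernoulli variables with mean $p$. The following lemma serves as a Brunn–Minkowski inequality for $P$.

**LEMMA 2.7.** *Let $Q_j$ be finitely many laws on $\{0,1\}^N$. Let $\alpha_j$ be probability weights, and put $\bar H=\sum\alpha_jH(Q_j|P)$. For each $s>0$, there are $Y^j\sim Q_j$ and $Y\in\{0,1\}^N$, on one probability space, such that $EY=\sum\alpha_jEY^j$ and*

$$H(\mathcal L(Y)|P)\le\bar H+Ks,\qquad E\Big\|Y-\sum\alpha_jY^j\Big\|\le K\big(\sqrt{N\bar H}+s\big)^{1/2}\rho(s).$$

PROOF. Take independent uniform variables $u_1,\dots,u_N$. Set $Y_i^j=\mathbf 1(u_i<p_i^j)$, where $p_i^j$ is the conditional probability of a one under $Q_j$, given the earlier coordinates of $Y^j$. Put $X=\sum\alpha_jY^j$ and $\bar p_i=\sum\alpha_jp_i^j$.

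Compare $X_i$ with $\mathbf 1(u_i<p)$. Pinsker's inequality and the chain rule give

$$EV(X)\le\sum_{i,j}\alpha_jE|p_i^j-p|\le\sqrt{N\bar H}.$$

Given $u$, draw $Y$ from the law $Q_X$ of Lemma 2.2(ii). The assertions on the mean and the distance follow.

For the entropy, consider the reference law on pairs $(u,y)$ with density

$$\prod_i\Big(\frac{pX_i}{\bar p_i}\Big)^{y_i}\Big(\frac{(1-p)(1-X_i)}{1-\bar p_i}\Big)^{1-y_i},$$

where $X_i/\bar p_i$ and $(1-X_i)/(1-\bar p_i)$ are read as $1$ when the denominator vanishes. Since $E(X_i\mid u_1,\dots,u_{i-1})=\bar p_i$, its $y$-marginal is $P$. Since $E(Y\mid u)=X$, the entropy of $(u,Y)$ relative to it equals

$$E\,H(Q_X|P_X)+\sum_iE\,H\big(\mathrm{Ber}(\bar p_i)\,|\,\mathrm{Ber}(p)\big).$$

By convexity, this is at most $Ks+\bar H$. Passing to marginals does not increase entropy. □

For $y\in\{0,1\}^N$, write $\xi_i=(y_i-p)/\sqrt{p(1-p)}$. Note that $|\xi_i|\le2/t$.

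**PROPOSITION 2.1.** *There is a law $Q$ with $E_Q\xi=0$ and $H(Q|P)+E_QG(\xi)\le\Psi_I(G)+\tau$.*

PROOF. *Step 1.* We show that, for every $w\in\mathbb R^N$,

$$\mathcal E(G;\xi,w)\le\Psi_I(G)+\tau.\tag{2.6}$$

Apply Lemma 2.1(ii), with $U=L$, to $\xi$ minus its mean under the product law tilted by $w$. This gives

$$\mathcal E(G;\xi,w)\le\inf G+KL/t-\log Ee^{\langle w,\xi\rangle}.$$

Since $\inf G\le\Psi_I(G)$, we may assume that $\log Ee^{\langle w,\xi\rangle}\le KL/t$.

Let $S=\{i:|w_i|>t^5\}$. The bound $\log Ee^{u\xi_i}\ge c\min(u^2,t^{10})$ yields $|S|\le KLt^{-11}$ and $|w_{S^c}|^2\le KL/t$. In particular, $\xi_S\in RB_1$. One of the balls in (2.5) carries at least $e^{-\tau}$ of the expectation $Ee^{\langle w_S,\xi_S\rangle}\ge1$. By independence, Lemma 2.6 and Lemma 2.3,

$$\mathcal E(G;\xi,w)\le\mathcal E(G;\xi_{S^c},w_{S^c})+\tau\le\Psi_{\operatorname{diag}(\mathbf 1_{S^c})}(G)+\tau.$$

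Since $\Psi$ increases with the covariance, (2.6) follows.

*Step 2.* Define

$$\Phi(z,x)=\inf\{H(Q|P)+E_QG(\xi-z):E_Q\xi=x\},$$

and let $\Phi_c$ be its convex envelope. Jensen's inequality gives $\Phi_c(z,x)\ge G(x-z)$. The origin is interior to the domain of $\Phi_c$, so there is a subgradient $(a,u)$ at that point. The form $a$ has norm at most $\Lambda$, because $\Phi$ is $\Lambda$-Lipschitz in $z$.

Define $w$ by $\langle w,x\rangle=\langle u,x\rangle+a(x)$. For all $Q$ and $z$,

$$H(Q|P)+E_Q(G+a)(\xi-z)-\langle w,E_Q\xi\rangle\ge\Phi_c(0,0).$$

By the Gibbs principle and (2.6), applied to $G+a$,

$$\Phi_c(0,0)\le\mathcal E(G+a;\xi,w)\le\Psi_I(G)+\tau.$$

*Step 3.* We therefore have weights $\alpha_j$, laws $Q_j$ and shifts $z_j$ such that $\sum\alpha_jz_j=0$, $\sum\alpha_jE_{Q_j}\xi=0$ and

$$\bar H+\sum\alpha_jE_{Q_j}G(\xi-z_j)\le\Psi_I(G)+\tau.$$

The sum is at least $G(0)$, and the right side is at most $G(0)+KL$. Hence $\bar H\le KL$.

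Apply Lemma 2.7 with $s=tL$, and let $Q$ be the law of $Y$. Convexity gives $G(\sum\alpha_j\xi^j)\le\sum\alpha_jG(\xi^j-z_j)$. The rounding adds at most $KtL$ to the entropy, and at most $KL\kappa^{1/4}t^{-3/2}\le KtL$ to the mean of $G$. □

### 2.4. Proof of Theorem 1.1

From now on $\Lambda=L/(\sqrt k\rho(L))$ and $\kappa=L/k$. Let $P_\nu$ be the law of $\Pi_\nu$, and define

$$\Psi_\nu^{\mathrm{P}}(G)=\inf\{H(Q|P_\nu)+E_QG(\Pi-\nu):E_Q\Pi=\nu\}.$$

The next proposition says that, once the mean is held fixed, Poisson and Gaussian noise cost the same to control.

**PROPOSITION 2.2.** *If $\nu(\mathcal X)\le k$, then $|\Psi_\nu^{\mathrm P}(G)-\Psi_\nu(G)|\le\tau$.*

PROOF. Let $p=\kappa^{\beta/50}$ and $N=\lceil8k/p\rceil$. These parameters satisfy the assumptions of Section 2.3. Obtain $\Pi$ from a Poisson process $\Pi'$ of intensity $\nu/p$ by keeping each point with probability $p$. Given $\Pi'$,

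$$\Pi-\nu=(p\Pi'-\nu)+\sqrt{p(1-p)}\,\xi.\tag{2.7}$$

*Step 1.* Call $\Pi'$ *good* if it has at most $N$ points and

$$|\mathcal E_{p(1-p)\Pi'}(G')-\mathcal E_\nu(G')|\le\tau$$

for all convex $2\Lambda$-Lipschitz functions $G'$. We claim that $\Pi'$ is good except with probability $\exp(-L\kappa^{-c})$.

Take Poisson processes $\Pi^{(j)}$ of intensity $2^j\nu/p$, with $\Pi^{(0)}=\Pi'$, each a random half of the next. The process $\Pi^{(j)}$ has at most $2^jN$ points, except with probability $\exp(-2^jk/p)$. Given $\Pi^{(j+1)}$, Lemma 2.5 compares the measures $p2^{-j}\Pi^{(j)}$ and $p2^{-j-1}\Pi^{(j+1)}$.

The errors $KL(2^{-j}\kappa)^c$ are summable, and so are the exceptional probabilities. Moreover, $p2^{-j}\Pi^{(j)}\to\nu$. Lemma 2.4(ii) justifies the limit and removes the factor $1-p$. This proves the claim.

*Step 2: the lower bound.* Let $a$ have norm at most $\Lambda$. Condition on $\Pi'$ in (2.7), and use Lemma 2.6 with $w=0$. We get

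$$Ee^{-(G+a)(\Pi-\nu)}\le e^{\tau-\mathcal E_\nu(G+a)}+\exp\{-L\kappa^{-c}-\inf(G+a)\}.$$

The second term can be absorbed in the first, because $\mathcal E_\nu(G+a)\le\inf(G+a)+KL$. For laws with mean $\nu$, the form $a$ contributes nothing. The Gibbs principle thus gives $\Psi_\nu^{\mathrm P}(G)\ge\mathcal E_\nu(G+a)-\tau$. Now apply Lemma 2.3.

*Step 3: the upper bound.* Approximate $\Pi'$ by $M$ Bernoulli trials at each point of $\mathcal X$. The supremum of the ratio of binomial to Poisson probabilities tends to 1 as $M\to\infty$. So Lemma 2.2(ii), with $s=\sqrt pL$, provides a law $Q'$ for $\Pi'$ with mean $\nu/p$ and

$$H(Q'|P_{\nu/p})\le K\sqrt pL,\qquad\Lambda E_{Q'}\|p\Pi'-\nu\|\le Kp^{1/4}L.$$

The entropy inequality and Step 1 give $Q'(\text{not good})\le K\kappa^c$.

If $\Pi'$ is good, thin it according to Proposition 2.1. The conditional entropy plus the conditional mean of $G(\sqrt{p(1-p)}\xi)$ is then at most $\Psi_\nu(G)+\tau$.

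Otherwise, thin it according to Lemma 2.2(ii), with $x_i=p$ and $s=L$. The same quantity is at most

$$G(0)+KL\big(1+\sqrt{p\Pi'(\mathcal X)/k}\big).$$

Since $G(0)\le\Psi_\nu(G)$, the Cauchy–Schwarz inequality bounds the mean excess in this case by $\tau$.

In both cases each point is kept with probability exactly $p$, so the result has mean $\nu$. The chain rule for entropy and (2.7) give $\Psi_\nu^{\mathrm P}(G)\le\Psi_\nu(G)+\tau$. □

PROOF OF THEOREM 1.1. If $Q$ has mean measure $\nu$, the formula for the Poisson likelihood ratio gives

$$H(Q|P_m)=I(\nu|m)+H(Q|P_\nu).\tag{2.8}$$

We use this only on finite spaces, or when $\log(d\nu/dm)$ is bounded. Note also that $I(\nu|m)\le k$ implies $\nu(\mathcal X)\le3k$, because $x\le h(x)+e-1$.

Write $G$ as an increasing limit of finite maxima $G_j$ of affine functions. By dominated convergence, $\Psi_\nu(G_j(\nu+\cdot))\uparrow\Psi_\nu(G(\nu+\cdot))$.

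Suppose that $J_m(G)<k$, and take $\nu$ nearly optimal in (1.1). Since $G\ge0$, we have $I(\nu|m)\le k$. Pass to the atoms of a finite subclass that determines $G_j$; this does not increase $I$. The Gibbs principle, (2.8) and Proposition 2.2 give

$$-\log Ee^{-G_j(\Pi_m)}\le I(\nu|m)+\Psi_\nu(G(\nu+\cdot))+\tau.$$

Letting $j\to\infty$ proves one half of (1.2).

Conversely, suppose that $A:=-\log Ee^{-G(\Pi_m)}<k$. Let $dQ=e^{A-G}dP_m$, and let $\nu$ be the mean measure of $Q$. Adding a point changes $G$ by at most $\Lambda$, so Mecke's formula gives $|\log(d\nu/dm)|\le\Lambda$. By (2.8),

$$A=I(\nu|m)+H(Q|P_\nu)+E_QG.$$

On each finite subclass, the last two terms dominate $\Psi_\nu^{\mathrm P}(G_j(\nu+\cdot))$. Apply Proposition 2.2, and take the supremum over $j$ and over subclasses. This gives $A\ge J_m(G)-\tau$. □

## 3. Applications

### 3.1. Introduction

We first transfer Theorem 1.1 to samples of fixed size and specialize it to small balls. We then prove Theorem 1.2 and give examples. From Section 3.3 on, constants may depend on the class.

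### 3.2. Samples of fixed size

**COROLLARY 3.1.** *Assume (D) and $\mathcal X\in\mathbb C$. Let $X_i$ be independent with law $\mu$, and let $L,\Lambda,G$ be as in Theorem 1.1 with $k=n$. Put $G'(x)=G(x)+\Lambda|x(\mathcal X)-n|$. Then (1.2) holds with $\sum_{i\le n}\delta_{X_i}$ in place of $\Pi_m$, with $J_{n\mu}(G')$ in place of $J_m(G)$, and with an additional error $K\log(eL)$.*

PROOF. Let $M$ be an independent Poisson variable with mean $n$, and put $\Pi=\sum_{i\le M}\delta_{X_i}$. Then

$$0\le G'(\Pi)-G\Big(\sum_{i\le n}\delta_{X_i}\Big)\le2\Lambda|M-n|.$$

Also $Ee^{-2\Lambda|M-n|}\ge c/(1+\Lambda\sqrt n)\ge cL^{-3/2}$. Apply Theorem 1.1 to $G'$. □

### 3.3. Shifted small balls

Let $\mu(\mathcal X)\le2$, and let $\phi_\mu$ be the small ball function of $W_\mu$. Put

$$Z_k=(\Pi_{k\mu}-k\mu)/\sqrt k,\qquad z_\nu=(\nu-k\mu)/\sqrt k.$$

The function $\phi_\mu$ is convex, by log-concavity. Lemma 2.4(ii) gives

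$$\phi_\mu(K\rho(s))\le Ks,\qquad s\ge1.\tag{3.1}$$

**COROLLARY 3.2.** *Assume (D). Let $L\to\infty$, $L/k\to0$, $\varepsilon\asymp\rho(L)$ and $0\le I_0=O(L)$. The measure $\mu$ and the centre $z\in B(\mathbb C)$ may vary. Write $\mathcal P=-\log P(\|Z_k-z\|\le\varepsilon)$.*

*(a) If $I(\nu|k\mu)\ge I_0$ whenever $\|z_\nu-z\|\le2\varepsilon$, then $\mathcal P\ge I_0+\phi_\mu(\varepsilon)-o(L)$.*

*(b) If $I(\nu|k\mu)\le I_0$ for some $\nu$ with $\|z_\nu-z\|=o(\varepsilon)$, then $\mathcal P\le I_0+\phi_\mu(\varepsilon)+o(L)$.*

*In particular, $\mathcal P=\phi_\mu(\varepsilon)+o(L)$ when $z=0$.*

PROOF. Fix a small $\delta>0$, and let

$$G(x)=\frac L{\delta^2\rho(L)}\big(\|k^{-1/2}(x-k\mu)-z\|-\varepsilon\big)_+.$$

Theorem 1.1 applies with a constant multiple of $L/\delta^2$ in place of $L$, and its error is $o(L)$.

The function $e^{-G}$ equals 1 on the ball of radius $\varepsilon$. It is at most $e^{-L/\delta}$ outside the ball of radius $\varepsilon+\delta\rho(L)$. By (3.1) and convexity, changing $\varepsilon$ by $O(\delta\rho(L))$ changes $\phi_\mu(\varepsilon)$ by $O(\delta L)$.

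If $I(\nu|k\mu)=O(L)$, then $\nu$ is within $O(\sqrt{Lk})$ of $k\mu$ in total variation. Lemma 2.4(ii) therefore lets us replace $\Psi_\nu$ by $\Psi_{k\mu}$, at a cost $o(L)$.

For (a), only those $\nu$ matter for which both terms in (1.1) are $O(L)$. The second term is at least $G(\nu)$, so $\|z_\nu-z\|\le2\varepsilon$ when $\delta$ is small. Taking $a=0$ and using Anderson's inequality bounds that term below by $\phi_\mu(\varepsilon)-O(\delta L)-o(L)$.

For (b), use the centre $z_\nu$ and the radius $\varepsilon-2\delta\rho(L)$ in $G$. Then $G(\nu+\cdot)$ is even, so $a=0$ is optimal, and the second term is at most $\phi_\mu(\varepsilon)+O(\delta L)+o(L)$.

In both cases, let $\delta\to0$. □

### 3.4. Exact rates in the functional law

Take $\mu=\lambda$ on the cube $\mathcal X$. By (R) and (3.1), $r(L)\asymp\rho(L)$ for large $L$. Since $r$ is convex and decreasing, it follows that $r((1+o(1))L)\sim r(L)$. Consequently,

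$$\liminf_{L\to\infty}\frac{\phi(\theta r(L))}L>1\quad(\theta<1),\qquad\limsup_{L\to\infty}\frac{\phi(\theta r(L))}L<1\quad(\theta>1).\tag{3.2}$$

**LEMMA 3.1.** *Under the assumptions of Theorem 1.2, let $f\in\mathbb S(\mathbb C)$. Let $\varepsilon_n\ge cL_n^{-1/2}$ satisfy $\varepsilon_{n'}\sim\varepsilon_n$ when $n'\sim n$. Let $\ell_n$ satisfy $\log L_n+L_nk(n)/n=o(\ell_n)$. Put*

$$p_n(\theta)=P\big(\|Z_{k(n)}-\sqrt{2L_n}f\|\le\theta\varepsilon_n\big).$$

*Suppose that for each $\theta\ne1$ there is $\delta>0$ such that, for large $n$,*

$$p_n(\theta)\le e^{-L_n-\delta\ell_n}\quad\text{if }\theta<1,\qquad p_n(\theta)\ge e^{-L_n+\delta\ell_n}\quad\text{if }\theta>1.$$

*Then $\liminf\|\Theta_n-\sqrt{2L_n}f\|/\varepsilon_n=1$ almost surely.*

PROOF. *Step 1.* Write $k=k(n)$. The ratio of the binomial to the Poisson probability of finding $j$ points in the window is

$$P(\mathrm{Poi}(n-k)=n-j)\big/P(\mathrm{Poi}(n)=n).$$

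By Stirling's formula, this is at most 2 for large $n$. It is at least $ce^{-KL_nk/n}$ when $|j-k|\le10\sqrt{L_nk}$. Hence, for every measurable $A$,

$$ce^{-KL_nk/n}\{P(Z_k\in A)-e^{-3L_n}\}\le P(\Theta_n\in A)\le2P(Z_k\in A).\tag{3.3}$$

We also note a consequence of symmetrization and Lemma 2.1(ii). A centred group of observations, with expected number $u$ in the window, has mean norm at most $K\sqrt u$.

*Step 2.* Let $n_{j+1}=\lceil n_j(1+L_{n_j}^{-3})\rceil$, and take $n_j<n\le n'=n_{j+1}$. By (K.1),

$$\Theta_{n'}(C)=\sqrt{k(n)/k(n')}\,\Theta_n(\alpha C)+R_n(C),$$

where $\alpha$ and $k(n)/k(n')$ lie in $[1-O(L_n^{-3}),1]$. The term $R_n$ is independent of the first $n$ observations, and $E\|R_n\|=O(L_n^{-3/2})$. By (H.2), the corresponding change of target is $O(L_n^{-1})=o(\varepsilon_n)$.

Fix $\theta<\theta'<1$, and stop at the first $n$ in the block with $\|\Theta_n-\sqrt{2L_n}f\|\le\theta\varepsilon_n$. With conditional probability at least $1/2$, the same inequality holds at $n'$ with $\theta'$. By (3.3), the block therefore contains such an $n$ with probability at most $4p_{n'}(\theta')$.

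There are $O(\log^3i)$ blocks between $e^i$ and $e^{i+1}$, so these probabilities are summable. The lower limit is thus at least 1.

*Step 3.* Now let $n_j=j^{3j}$. Form $\Theta_j'$ from $\Theta_{n_j}$ by replacing the first $n_{j-1}$ observations with fresh copies. The $\Theta_j'$ are independent, and $E\|\Theta_j'-\Theta_{n_j}\|=O(j^{-3/2})$. The difference is therefore $o(\varepsilon_{n_j})$ almost surely.

For $\theta>1$, (3.3) shows that $\|\Theta_j'-\sqrt{2L_{n_j}}f\|\le\theta\varepsilon_{n_j}$ has probability at least $1/j$ for large $j$. The Borel–Cantelli lemma completes the proof. □

PROOF OF THEOREM 1.2. We drop the index $n$.

(i) Take $\ell=L$ and $\varepsilon=r((1-|\dot f|_2^2)L)$. Let $\psi$ be a finite linear combination of indicators from $\mathbb C$, and put $u=\sqrt{2L/k}\,\psi$. If $\|z_\nu-\sqrt{2L}f\|=O(\varepsilon)$, then

$$I(\nu|k\lambda)\ge\int u\,d\nu-k\int(e^u-1)\,d\lambda=L\big(2\langle\dot f,\psi\rangle-|\psi|_2^2-o(1)\big).$$

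The density of least norm is an $L^2$ limit of such functions $\psi$. Hence $I(\nu|k\lambda)\ge L|\dot f|_2^2-o(L)$.

In the other direction, take $d\nu=(k+\sqrt{2Lk}\,\dot f)_+d\lambda$. By (1.3), $\|z_\nu-\sqrt{2L}f\|=o(\varepsilon)$. Since $h(1+x)\le x^2$ for $x\ge-1$, dominated convergence gives $I(\nu|k\lambda)=L|\dot f|_2^2+o(L)$.

Corollary 3.2 now yields

$$-\log p_n(\theta)=L|\dot f|_2^2+\phi(\theta\varepsilon)+o(L).$$

Together with (3.2) and Lemma 3.1, this proves (1.4).

(ii) Since $r(s)\ge cs^{-1/2}$ for $s\ge1$, the hypothesis implies $\ell\gg L^{1/3}$ and $k=o(L^{7/3})$. The side conditions of Lemma 3.1 therefore hold for both radii used below.

Put $x=\sqrt{2L/(kv)}$, so that $L=kvx^2/2$ and $\ell=kvx^3/6$. For $y=O(x)$, let $\nu_y$ have density $k(1+y\mathbf 1_{C_0})$, and change the intensity from $k\lambda$ to $\nu_y$. On a ball of radius $\varepsilon'\asymp r(\ell)$ around $z_{\nu_y}$, the log-likelihood ratio is

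$$kv\,h(1+y)+O(\sqrt L\,\varepsilon')=kv\,h(1+y)+o(\ell).$$

Apply the centred case of Corollary 3.2 to $\mu=\nu_y/k$, with $\ell$ in place of $L$. This measure has density $1+o(1)$, so Anderson's inequality lets us replace $\phi_\mu$ by $\phi$. We obtain

$$-\log P(\|Z_k-z_{\nu_y}\|\le\varepsilon')=kv\,h(1+y)+\phi(\varepsilon')+o(\ell).\tag{3.4}$$

For $y=x$, the centre is $\sqrt{2L}f$ and $kv\,h(1+x)=L-\ell+o(\ell)$. Then (3.2) and Lemma 3.1 give the first limit in (1.5).

For the second limit, put $\varepsilon=L/(3\sqrt k)$ and $y_\theta=-x+\theta x^2/6$. Then

$$\|z_{\nu_{y_\theta}}+\sqrt{2L}f\|=\theta\varepsilon,\qquad kv\,h(1+y_\theta)=L+(1-\theta)\ell+o(\ell).$$

If $\theta<1$, Chernoff's bound for the number of points in $C_0$ gives the upper bound required by Lemma 3.1. If $\theta>1$, choose $1<\theta'<\theta$, and use (3.4) with $y=y_{\theta'}$ and $\varepsilon'=r((\theta'-1)\ell/2)=o(\varepsilon)$. This gives the required lower bound. □

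### 3.5. Examples

Conditions (H.1) and (H.2) are elementary for both classes below.

**EXAMPLE 3.1 (Orthants).** Let $\mathbb C=\{[\mathbf 0,\mathbf s]:\mathbf s\in[0,1]^d\}$. For $d=1$, we may take $\Delta=1$, and $r(L)\sim\pi/\sqrt{8L}$.

For $d\ge2$, Nikolov (2017) gives (D) with $\Delta(s)=K(K+\log s)^{d-1/2}$. Condition (R) is then the bound

$$\phi(\varepsilon)\ge c\,\varepsilon^{-2}\log^{2d-1}(1/\varepsilon)$$

for the Brownian sheet. For $d=2$, it is due to Talagrand (1994). For $d\ge3$, we rely on the preprint of Bilyk, Neumayer and Ullrich (2026). In particular, under (K.1) and (K.2),

$$0<\liminf_{n\to\infty}\frac{\sqrt{L_n}}{(\log L_n)^{d-1/2}}\,\|\Theta_n\|<\infty\quad\text{a.s.}$$

**EXAMPLE 3.2 (Balls through a point).** Let $d\ge2$ and $\mathcal X=[-1/2,1/2]^d$. Let $\mathbb C$ consist of the balls $\{x:|x|^2\le2x\cdot y\}$ with $|y|<1/4$. They cut out $O(N^d)$ subsets of any $N$ points. Matoušek (1995) thus gives (D) with $\rho(L)=KL^{-1/(2d)}$.

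To check (R), invert in the unit sphere, which turns these balls into half-spaces. By Anderson's inequality, it suffices to consider Lebesgue white noise on a small ball $B$, indexed by the half-spaces whose normals lie in a neighbourhood $\Omega$ of the first coordinate axis.

Let $\psi=\partial_1\psi_0$, where $\psi_0$ is a smooth bump that is sufficiently compressed in the first coordinate. Let $\mathcal V$ be spanned by $M\asymp\delta^{-d}$ translates of $\psi(\cdot/\delta)$ with disjoint supports in $B$. For $u\in\mathcal V$, the ratios between the $L^2$ norms of $u$, its derivatives and its primitive in $x_1$ are those of a single translate. By Chebyshev's inequality, half the mass of $|\hat u|^2$ lies in $\{\pm\xi/|\xi|\in\Omega,\ |\xi|\le K/\delta\}$. Plancherel's theorem then gives

$$\int_\Omega\int_{\mathbb R}\Big(\int_{\theta\cdot x\ge s}u\,dx\Big)^2ds\,d\theta\ge c\,\delta^{d+1}|u|_2^2.$$

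Hence the measure $u\,d\lambda$ has norm at least $c\delta^{(d+1)/2}|u|_2$. Projecting the noise on $\mathcal V$, we obtain $\phi(c\sqrt\delta)\ge cM$. This is (R).

**REMARK 3.1.** Condition (K.2) cannot be dropped from Theorem 1.2. For intervals, $\|\Theta_n\|\ge1/(2\sqrt{k(n)})$, so (1.4) fails for $f=0$ when $k(n)=cL_n$ with $c<2/\pi^2$. Some condition like (1.3) is also needed, because $\Theta_n(C)\ge-\sqrt{k(n)}\,\lambda(C)$ for every $C$.

## 4. Conclusion

Above the discrepancy scale, a convex constraint on a Poisson sample is paid for in two parts: the Poisson entropy of the mean, and a Gaussian cost for the fluctuations. This yields exact rates in the functional law for local empirical processes under its natural bandwidth condition.

Three cases are not covered here: Donsker classes that fail (D), the critical range $L\asymp k$, and general boundary points of $\mathbb S(\mathbb C)$.
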